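# The Cost of Cyclic Stochastic Approximation: Exact-Arithmetic Lower Bounds for Logistic and Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic stochastic approximation (SA) updates one block of the parameter vector at a time. Hernández (2017) showed that its efficiency relative to non-cyclic SA depends on the ratio of their costs of implementation, counted those costs for fixed computational graphs, and asked for a fuller comparison. This paper gives lower bounds that hold for every choice of graph.

We consider regression with an optional ridge penalty, additive gradient noise, and nondegenerate gains. The loss is either logistic, with rationally independent nonzero entries in each column of the design matrix, or Welsch, with linearly independent rows. In exact real arithmetic, the least number of exponential, logarithmic, and trigonometric evaluations that produces the final iterate equals the number of data rows touched, summed over the updates. The textbook implementation is therefore optimal in this count, even when the design matrix has a fast transform. A second bound applies when all iterates are required and every locally Lipschitz function of two arguments counts as one operation.

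For an explicit logistic loss in dimension $p$ with condition number at most 2, a non-cyclic iteration takes at most $13p$ elementary operations, whereas a cycle through $d$ blocks takes at least $dp$. With equal blocks, Gaussian noise and initialization, and a common budget of at least $dp$, the cyclic mean squared error is at least $d/65$ times that of non-cyclic SA with harmonic gains. For approximate implementations we prove only a conditional bound.

## 1 Introduction

### 1.1 Motivation

Suppose a loss $L(\theta)$, $\theta\in\mathbb R^p$, is minimized by updating $d$ blocks of $\theta$ in turn. One cycle can always be carried out with $d$ evaluations of the full gradient. Cyclic methods are attractive when most of that work can be shared between updates.

Hernández (2017, Section 6.1) studies this sharing by counting elementary operations in computational graphs. The resulting per-iteration costs, $c^{\rm cyc}$ and $c^{\rm non}$, enter the limiting ratio of mean squared errors (MSEs) through a factor $(c^{\rm cyc}/c^{\rm non})^\beta$, where the MSE after $k$ iterations has order $k^{-\beta}$. That analysis fixes the graphs in advance, so it does not limit what a different graph could achieve. A more detailed cost comparison is the fifth numbered topic for future work in Chapter 9 of the same reference.

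To see why the choice of graph matters, consider

$$L(\theta)=\tfrac12\|\theta\|^2+\sum_{i=1}^p\rho\big((\theta+u\mathbf 1^\top\theta)_i\big), \tag{1}$$

where $u\in\mathbb R^p$ and $\mathbf 1$ is the vector of ones. The gradient costs $O(p)$ operations. A change in one coordinate changes every summand, so the obvious implementation of a single coordinate update also costs order $p$. When $\rho$ is quadratic, however, two stored inner products reduce that cost to $O(1)$. For other $\rho$ one might hope for a similar identity, or for a batching scheme like the fast Fourier transform. We show that for logistic $\rho$ and an explicit $u$, no exact scheme saves more than a constant factor.

### 1.2 Literature Review

A full gradient costs at most a constant multiple of a function value (Baur and Strassen 1983). As Nesterov (2012) observes, coordinate methods therefore need additional structure to be worthwhile. Peng et al. (2016) call an operator *coordinate friendly* if, with some cache, one coordinate update costs an $O(1/p)$ fraction of a full update. They give many such operators, and Shi et al. (2016) describe the standard cache for logistic regression. Luu et al. (2026) automate caching on a given computational graph, and Khemais (2026) counts the recomputation caused by changes to a given graph. These results concern particular implementations. A lower bound must exclude all caches, and the cost of one isolated partial derivative does not do so.

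The closest lower bounds known to us are those for dynamic algebraic problems. Reif and Tate (1997) and Frandsen et al. (2001) prove linear worst-case costs per request for several problems in which changes and queries arrive online. Our bounds apply to the total cost of any prescribed sequence of updates. They hold when the sequence and all the noise are known beforehand, and in particular for deterministic cyclic coordinate descent. Saha et al. (2026) prove lower bounds for transformers on circuits with exponentials and logarithms by reduction from matrix multiplication, a different route from ours.

The tools used here are classical. We rely on the theorem of Ax (1971) and follow Risch (1979) in treating an elementary computation as a tower of fields. Pippenger (1981) determines the cost of root extractions from a field extension, an algebraic counterpart of Theorem 1. Theorem 2 combines the differentiation of a computation, as in Abelson (1980), with the parameter counting of Motzkin and Belaga (see Bürgisser et al. 1997, Chapter 5). The main new step is to show that the exponentials along an entire cyclic trajectory are algebraically independent.

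### 1.3 This Work's Contribution

Results 1–3 concern exact real arithmetic and additive noise, under conditions F0 and F1 of Section 2.1.

1. We determine the exact number of transcendental operations needed to compute the final iterate (Theorem 1). For single-coordinate updates that visit every coordinate, and a design matrix with no zero column, the textbook implementation is also within a factor 14 of optimal in total operations (Corollary 1).
2. We bound the cost of computing all iterates when arbitrary locally Lipschitz operations are allowed (Theorem 2).
3. For an explicit instance of (1), the cost ratio has the largest possible order, $d$ (Corollary 2). In a Gaussian setting, no prescribed schedule of blocks of size at most $p/d$ removes the resulting loss in MSE (Theorem 3).
4. For a different logistic instance, approximating one cycle to inverse-polynomial accuracy takes nearly quadratic time, assuming the orthogonal vectors conjecture (Proposition 1).

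### 1.4 Overview of Contents

Section 2 describes the setting. Section 3 proves the lower bounds and discusses their conditions. Section 4 treats relative efficiency, Section 5 treats approximate implementations, and Section 6 concludes.

## 2 Preliminaries

### 2.1 The Loss Function and the Recursion

Let $W\in\mathbb R^{m\times p}$ have rows $w_i^\top$, let $b\in\mathbb R^m$, and let $\mu\ge0$. Define

$$L(\theta)=\frac\mu2\|\theta\|^2+\sum_{i=1}^m\rho(x_i(\theta)),\qquad x_i(\theta)=w_i^\top\theta-b_i. \tag{2}$$

We write $g$ and $H$ for the gradient and Hessian of $L$. Two choices of $\rho$ are considered. In each, $\rho'(x)=\psi(x,E)$ with $E=e^{q(x)}$:

| Loss | $\rho(x)$ | $q(x)$ | $\psi(x,E)$ | $\rho''(x)$ |
|---|---|---|---|---|
| Logistic | $\log(1+e^x)$ | $x$ | $E/(1+E)$ | $E/(1+E)^2$ |
| Welsch | $1-e^{-x^2/2}$ | $-x^2/2$ | $xE$ | $(1-x^2)E$ |

Let $S_1,\dots,S_N$ be nonempty subsets of $\{1,\dots,p\}$, possibly overlapping or repeated, and let $P_n$ be the coordinate projection onto $S_n$. Given gains $a_n$ and noise vectors $V_n$, the iterates are

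$$\theta_n=\theta_{n-1}-a_nP_n\,[\,g(\theta_{n-1})+V_n\,],\qquad n=1,\dots,N. \tag{3}$$

This covers any realization of the generalized cyclic SA algorithm of Hernández (2017) with stochastic gradient updates and additive noise. Non-cyclic SA is the case $P_n=I$, and block coordinate descent is the case $V_n=0$. We fix the blocks, gains, and noise, and regard each $\theta_n$ as a real-analytic function of $\theta_0$.

The rows *touched* by update $n$ are $T_n=\{i:P_nw_i\ne0\}$. Put

$$M=\sum_{n=1}^N|T_n|,\qquad r_n=\dim\operatorname{span}\{w_i:i\in T_n\}.$$

We use the following conditions.

**F0** For every $n$, $a_n\ne0$ and $a_n\mu\ne1$.

**F1** One of the following holds:

(i) $\rho$ is logistic, and the nonzero entries within each column of $W$ are linearly independent over $\mathbb Q$.

(ii) $\rho$ is Welsch, and the rows of $W$ are linearly independent.

### 2.2 Computational Graphs

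A *computational graph* starts from the entries of $\theta_0$ and any real constants. Each operation applies a function of one or two arguments to values already available. Two kinds of graph are considered.

An *elementary graph* uses algebraic operations ($+,-,\times,\div$, and rational powers) and transcendental operations ($\exp$, $\log$, $\sin$, $\cos$, $\tan$, and the inverses of the last three). Each is applied on the open set where it is analytic. A general power is written $\exp(y\log x)$. Counting it as one operation would reduce our lower bounds by at most a factor of 2.

A *Lipschitz graph* may use any locally Lipschitz function on an open subset of $\mathbb R$ or $\mathbb R^2$, with a different function at every node.

A graph *computes* a map if it returns the exact value of that map for all $\theta_0$ in some set of positive Lebesgue measure. The graph may depend on $W,b,\mu$ and on all of the $S_n,a_n,V_n$. Thus precomputation is free, future noise is known, and any value may be reused later.

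The definition also accounts for branching. A program with countably many execution paths gives countably many graphs. Each graph that violates one of our bounds is correct only on a null set. A correct program therefore obeys the bound for almost every $\theta_0$, even if its tests are free.

### 2.3 Reviewing Ax's Theorem

We work in the fraction field of the complex-valued real-analytic functions of $\theta_0$ on a ball in $\mathbb R^p$. Let $\mathcal K_0=\mathbb C(\theta_0)$ be the field generated by the entries of $\theta_0$. Functions are *independent modulo constants* if no nontrivial rational linear combination of them is constant.

**Ax's theorem** (Ax 1971, Theorem 3, specialized to this field). If the analytic functions $y_1,\dots,y_k$ are independent modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+\operatorname{rank}(\partial y/\partial\theta_0).$$

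We need the following standard consequence.

**Lemma 1.** Under the same hypothesis, $\mathcal K_0(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k$ over $\mathcal K_0$.

*Proof.* Adjoin to the list the $p$ functions $c_j(\theta_0)_j$, choosing the nonzero reals $c_j$ in turn so that independence modulo constants is preserved. Each choice excludes only countably many values. The Jacobian now has rank $p$, so Ax's theorem gives transcendence degree at least $k+2p$ over $\mathbb C$. Removing the $p$ new exponentials loses at most $p$, and $\mathcal K_0$ accounts for another $p$. ∎

## 3 Cost of Implementation

### 3.1 Analyzing the Recursion

For $i\in T_n$ define

$$f_{n,i}=q(x_i(\theta_{n-1})),\qquad E_{n,i}=e^{f_{n,i}},\qquad \mathcal K_n=\mathcal K_{n-1}(E_{n,i}:i\in T_n).$$

Then (3) becomes

$$\theta_n=(I-a_n\mu P_n)\theta_{n-1}-a_nP_nV_n-a_n\sum_{i\in T_n}\psi\big(x_i(\theta_{n-1}),E_{n,i}\big)P_nw_i. \tag{4}$$

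Hence the entries of $\theta_n$ lie in $\mathcal K_n$. As rational expressions in the exponentials, they are regular where all the exponentials are set to zero, a substitution we denote by $E=0$. Since $\psi(x,0)=0$, their values there satisfy

$$\tilde\theta_n=(I-a_n\mu P_n)\tilde\theta_{n-1}-a_nP_nV_n,\qquad\tilde\theta_0=\theta_0.$$

By F0, each $\tilde\theta_n$ is an invertible affine function of $\theta_0$.

The next lemma allows the exponentials to be treated as independent variables.

**Lemma 2.** Assume F0 and F1. Then the $M$ functions $f_{n,i}$ are independent modulo constants, and the $M$ functions $E_{n,i}$ are algebraically independent over $\mathcal K_0$.

*Proof.* We use induction on the number of updates. Suppose both claims hold through update $n-1$, and suppose a nontrivial rational combination of the $f_{\ell,i}$, $\ell\le n$, is constant.

The function $x_i$ changes only during updates that touch row $i$. Thus $f_{\ell,i}=q(x_i(\theta_r))$, where $r$ is the last index before $\ell$ with $i\in T_r$, or $r=0$ if there is none. For fixed $i$, distinct values of $\ell$ give distinct values of $r$.

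Take the largest $r$ that occurs with a nonzero coefficient, so that $r\le n-1$. Write the terms belonging to it as $\sum_ic_i\,q(x_i(\theta_r))$, where $c\ne0$ is rational and supported on nonzero rows of $W$.

Suppose first that $r=0$. Then this sum is constant. Under F1(i), $\sum_ic_iw_i=0$, and reading this equation column by column gives $c=0$. Under F1(ii), the numbers $x_i(\theta_0)$ can be varied independently, so again $c=0$. Both conclusions contradict the choice of $r$.

Now suppose that $r\ge1$. Then $c$ is supported on $T_r$. All other terms of the relation lie in $\mathcal K_{r-1}$, so

$$\sum_{i\in T_r}c_i\,q(x_i(\theta_r))\in\mathcal K_{r-1}. \tag{5}$$

By induction, the $E_{r,t}$, $t\in T_r$, are independent variables over $\mathcal K_{r-1}$. Formal differentiation of (4) gives

$$\frac{\partial x_i(\theta_r)}{\partial E_{r,t}}=-a_r\,\psi_E\big(x_t(\theta_{r-1}),E_{r,t}\big)\,w_i^\top P_rw_t.$$

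The factor $\psi_E$ is either $(1+E_{r,t})^{-2}$ or $x_t(\theta_{r-1})$. The latter is nonzero because its value at $E=0$ is a nonconstant affine function. Differentiating (5) therefore yields

$$\sum_{i\in T_r}c_i\,(w_i^\top P_rw_t)\,q'(x_i(\theta_r))=0\qquad(t\in T_r). \tag{6}$$

Under F1(i), $q'=1$. Multiplying (6) by $c_t$ and summing gives $\|\sum_ic_iP_rw_i\|^2=0$. Hence $\sum_ic_iW_{ij}=0$ for every $j\in S_r$, and F1(i) forces $c=0$.

Under F1(ii), $q'(x)=-x$. Set $E=0$ in (6). The functions $x_i(\tilde\theta_r)$ are linearly independent, so $c_i\,w_i^\top P_rw_t=0$ for all $i,t\in T_r$. Taking $t=i$ gives $c=0$.

This contradiction proves the first claim through update $n$. The $f_{\ell,i}$ lie in $\mathcal K_n$, so Lemma 1 shows that $\mathcal K_n$ has transcendence degree at least $\sum_{\ell\le n}|T_\ell|$ over $\mathcal K_0$. It is generated by exactly that many exponentials, which proves the second claim. ∎

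The final iterate depends on every one of these variables.

**Lemma 3.** Assume F0 and F1. For each $n\le N$ and $i\in T_n$, the formal derivative $\partial\theta_N/\partial E_{n,i}$ is nonzero at $E=0$.

*Proof.* For both losses, $\psi_x(x,0)=0$. Differentiating (4) successively gives

$$\left.\frac{\partial\theta_N}{\partial E_{n,i}}\right|_{E=0}=-a_n\,\psi_E\big(x_i(\tilde\theta_{n-1}),0\big)\Big[\prod_{\ell>n}(I-a_\ell\mu P_\ell)\Big]P_nw_i.$$

The factor $\psi_E$ is $1$ or $x_i(\tilde\theta_{n-1})$, and both are nonzero functions. The matrices are invertible by F0, and $P_nw_i\ne0$. ∎

### 3.2 A Theorem for Elementary Graphs

**Theorem 1.** Assume F0 and F1. The least number of transcendental operations in an elementary graph computing $\theta_N$ is exactly $M$, however many algebraic operations are used.

*Proof.* Evaluating (4) directly uses $M$ exponentials. For the converse, take a graph with $t$ transcendental operations. Its nodes are analytic on the open set where it is defined. Some ball in that set meets the set of correct inputs in positive measure. By analyticity, the graph returns $\theta_N$ throughout this ball. The argument now has three steps.

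**Step 1: A field containing the computation.** For the $\ell$th transcendental operation, with argument $v$ and result $w$, define

$$y_\ell=\begin{cases}v&\text{for }\exp,\\ w&\text{for }\log,\\ \sqrt{-1}\,v&\text{for }\sin,\cos,\tan,\\ \sqrt{-1}\,w&\text{for their inverses.}\end{cases}$$

In each case $w\in\mathbb C(y_\ell,e^{y_\ell})$, and one of $y_\ell,e^{y_\ell}$ is algebraic over $\mathbb C(v)$. Put $\mathcal G_0=\mathcal K_0$ and $\mathcal G_\ell=\mathcal G_{\ell-1}(y_\ell,e^{y_\ell})$. By induction, every node preceding transcendental operation $\ell+1$ is algebraic over $\mathcal G_\ell$, and $\theta_N$ is algebraic over $\mathcal G_t$.

Each extension raises the transcendence degree by at most one. It does not raise the degree if $y_\ell$ is, up to a constant, a rational combination of its predecessors. Let $U$ be the rational span of $y_1,\dots,y_t$ modulo constants, and let $k=\dim U$. Then

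$$\operatorname{trdeg}_{\mathcal K_0}\mathcal G_t\le k\le t. \tag{7}$$

By Lemma 2, it suffices to show that every $f_{n,i}$ lies in $U$.

**Step 2: A derivation that annihilates the computation.** Suppose otherwise. Choose $\varphi_1,\dots,\varphi_\nu$, with $\nu\ge1$, from among the $f_{n,i}$ so as to complete a basis of $U$ to a basis of the span of $U$ and all the $f_{n,i}$. Let $\Omega$ be the field generated by $\mathcal G_t$ and $\mathcal K_N$.

Up to a constant, each $f_{n,i}$ is a rational combination of the $y_\ell$ and $\varphi_j$. Hence some positive integer power of $E_{n,i}$ is a constant times a product of integer powers of the $e^{y_\ell}$ and $e^{\varphi_j}$. It follows that $\Omega$ is algebraic over $\mathcal G_t(e^{\varphi_1},\dots,e^{\varphi_\nu})$.

Lemma 1 gives $\operatorname{trdeg}_{\mathcal K_0}\Omega\ge k+\nu$. By (7), the $e^{\varphi_j}$ must be algebraically independent over $\mathcal G_t$. There is therefore a derivation $D$ that vanishes on $\mathcal G_t$ and satisfies

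$$De^{\varphi_1}=e^{\varphi_1},\qquad De^{\varphi_j}=0\quad(j>1).$$

In characteristic zero it extends to $\Omega$, and it vanishes on all elements algebraic over $\mathcal G_t$. In particular, $D\theta_N=0$.

**Step 3: The contradiction.** The multiplicative relations in Step 2 give $DE_{n,i}=\lambda_{n,i}E_{n,i}$, where $\lambda_{n,i}$ is the rational coefficient of $\varphi_1$ in $f_{n,i}$. At least one of these coefficients equals 1. Since $D$ vanishes on $\mathcal K_0$,

$$0=D\theta_N=\sum_{n,i}\lambda_{n,i}E_{n,i}\frac{\partial\theta_N}{\partial E_{n,i}}.$$

By Lemma 2, this is an identity of rational functions in independent variables. Differentiate it with respect to $E_{n,i}$ and set $E=0$. Lemma 3 then gives $\lambda_{n,i}=0$ for every pair $(n,i)$, a contradiction. ∎

The same bound determines the total cost of single-coordinate updates up to a constant.

**Corollary 1.** Assume F0 and F1. Suppose each $S_n$ is a singleton, every coordinate is updated, and $W$ has no zero column. Then the least total number of operations in an elementary graph computing $\theta_N$ lies between $M$ and $14M$.

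*Proof.* For the upper bound, store $x=W\theta-b$. Initializing it takes two operations per nonzero entry of $W$, hence at most $2M$. In update $n$, each touched row takes at most four operations for $\rho'(x_i)$, two to accumulate the gradient, and two to refresh $x_i$. Four more operations complete the update. Since $N\le M$, the total is at most $2M+8M+4M$. ∎

### 3.3 A Theorem for Lipschitz Graphs

Theorem 1 leaves open whether other special functions could shorten the computation. To address this we use a bound that does not depend on the list of operations.

**Lemma 4.** Suppose a Lipschitz graph with $s$ operations computes a real-analytic map $F$ on $\mathbb R^p$. Then at most $2s$ entries of the Jacobian of $F$ are algebraically independent over $\mathbb C$.

*Proof.* The nodes are locally Lipschitz on the open set where the graph is defined, so they are differentiable almost everywhere. Two locally Lipschitz maps have equal derivatives almost everywhere on the set where they agree (Evans and Gariepy 1992, Section 3.1). Hence there is a set $A$ of positive measure on which all nodes are differentiable and the graph's Jacobian equals that of $F$.

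Fix a point of $A$ and a node $v$ with arguments $v'$ and $v''$, taken equal for a one-argument operation. If both arguments have zero derivative in some direction, the Lipschitz property implies that $v$ does too. Therefore

$$\nabla v=\alpha_v\nabla v'+\beta_v\nabla v''$$

for some real numbers $\alpha_v,\beta_v$. By recursion, each Jacobian entry is a polynomial in these $2s$ numbers, and the polynomial depends only on the wiring of the graph.

Any $2s+1$ polynomials in $2s$ variables satisfy a nonzero polynomial relation. The corresponding Jacobian entries of $F$ satisfy that relation on $A$, and hence everywhere by analyticity. ∎

**Theorem 2.** Assume F0 and F1. Every Lipschitz graph computing $(\theta_1,\dots,\theta_N)$ has at least $\frac12\sum_{n=1}^Nr_n$ operations.

*Proof.* Let $J_n$ be the ordinary Jacobian of $\theta_n$ with respect to $\theta_0$. Let $\mathcal J$ be the field generated over $\mathbb C$ by the entries of $J_1,\dots,J_N$. With $h_{n,i}=\rho''(x_i(\theta_{n-1}))$, differentiation of (3) gives

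$$J_n=\Big[I-a_n\mu P_n-a_n\sum_{i\in T_n}h_{n,i}\,P_nw_iw_i^\top\Big]J_{n-1},\qquad J_0=I.$$

The bracketed matrix is invertible over $\mathcal K_n$, because at $E=0$ it equals $I-a_n\mu P_n$. Thus every $J_n$ is invertible, and $\mathcal J$ contains the entries of

$$\sum_{i\in T_n}h_{n,i}\,P_nw_iw_i^\top. \tag{8}$$

Each $h_{n,i}$ is a nonconstant rational function of $E_{n,i}$ over $\mathcal K_{n-1}$. For the Welsch loss this uses that $x_i(\theta_{n-1})$ is nonconstant. By Lemma 2, the $h_{n,i}$, $i\in T_n$, are algebraically independent over $\mathcal K_{n-1}$, a field that contains all earlier $h_{\ell,i}$. Consequently all the $h_{n,i}$ are algebraically independent.

Choose $r_n$ linearly independent rows indexed by $T_n$. The corresponding matrices $P_nw_iw_i^\top$ are linearly independent, since each $P_nw_i\ne0$. The entries of (8) therefore include $r_n$ linearly independent linear forms in the $h_{n,i}$. Collecting these over $n$ gives $\operatorname{trdeg}_{\mathbb C}\mathcal J\ge\sum_nr_n$, and Lemma 4 completes the proof. ∎

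### 3.4 On the Conditions

*Condition F0.* This excludes at most two values of each gain. The gains need not be small or decreasing.

*Condition F1.* Part (i) holds for almost every matrix with a given sparsity pattern, and for structured matrices such as the one in Section 4. It fails when a column has two nonzero rational entries, and it cannot simply be dropped. For integer $W$, one can store the $e^{x_i}$ and refresh all of them using one exponential per coordinate update. Part (ii) has no such restriction. It covers Hadamard matrices and the reflection $I-(2/p)\mathbf 1\mathbf 1^\top$, both of which have fast transforms.

*The ranks in Theorem 2.* Under F1(ii), $r_n=|T_n|$. In general $r_n$ cannot be replaced by $|T_n|$. When $p=2$, a coordinate update is a single two-argument operation, however many rows $W$ has.

*The Lipschitz requirement.* Continuity is not enough. Let $C\subset\mathbb R$ be a Cantor set of positive measure. Since $C\times C$ is homeomorphic to $C$, Tietze's extension theorem gives $p-1$ continuous operations that encode $\theta_0\in C^p$ in one number. Each output is then one continuous function of that number. A cycle through disjoint blocks is thus computed on a set of positive measure with $2p-1$ operations.

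## 4 Relative Efficiency: A Special Case

Throughout this section $\rho$ is logistic and

$$\mu=1,\qquad b=0,\qquad W=I+u\mathbf 1^\top,\qquad u_i=\frac{2^{i/(p+1)}}{2p}. \tag{9}$$

This is an instance of (1). The polynomial $X^{p+1}-2$ is irreducible over $\mathbb Q$, so $1,u_1,\dots,u_p$ are rationally independent and F1(i) holds. The matrix $W$ is invertible and has no zero entry, so $|T_n|=r_n=p$ for every block. Since $\|W\|\le2$ and $0<\rho''\le1/4$, we have $I\preceq H(\theta)\preceq2I$.

**Corollary 2.** Consider (9), any partition into $d$ blocks, and gains outside $\{0,1\}$.

(a) The least numbers of transcendental operations for one non-cyclic iteration and for one cycle are exactly $p$ and $dp$.

(b) The least total numbers of elementary operations satisfy $p\le c^{\rm non}\le13p$ and $dp\le c^{\rm cyc}\le13dp$.

(c) A Lipschitz graph for one cycle has at least $dp/2$ operations.

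*Proof.* Part (a) and the lower bounds in (b) follow from Theorem 1. Part (c) follows from Theorem 2, because every intermediate entry in one cycle is an entry of $\theta_0$ or $\theta_d$.

For the upper bounds, $W\theta$ takes $3p-1$ operations, and the vector $\sigma$ of values $\rho'(x_i)$ takes $3p$. Forming $g=\theta+\sigma+(u^\top\sigma)\mathbf 1$ takes $4p-1$, and the update takes at most $3p$. A cycle repeats this $d$ times. ∎

In particular, this gradient is not coordinate friendly in exact arithmetic.

Under the hypotheses of Proposition 4 of Hernández (2017), the limiting MSE ratio is $(c^{\rm cyc}/c^{\rm non})^\beta$ with $\beta\le1$, and so has order at most $d$. The next theorem shows that order $d$ occurs at finite budgets, and that tuning the cyclic algorithm does not remove it.

**Theorem 3.** Consider (9), with minimizer $\theta^*$. Let $\theta_0-\theta^*,V_1,V_2,\dots$ be independent $\mathcal N(0,I)$ vectors, and let $B\ge dp$.

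Let $\theta^{\rm cyc}$ be the result of any prescribed finite sequence of updates with $|S_n|\le p/d$ and $a_n\notin\{0,1\}$. Suppose a program computes it exactly using at most $B$ elementary operations. Let $\theta^{\rm non}$ be the result of $\lfloor B/(13p)\rfloor$ non-cyclic updates with $a_n=1/(n+1)$, which also takes at most $B$ operations. Then

$$\mathbb E\|\theta^{\rm non}-\theta^*\|^2\le\frac{13p^2}{B},\qquad \mathbb E\|\theta^{\rm cyc}-\theta^*\|^2\ge\frac{dp^2}{5B}.$$

In particular, the ratio of the cyclic MSE to the non-cyclic MSE is at least $d/65$.

*Proof.* Let $e_n$ be the non-cyclic MSE after $n$ updates. For $0<a\le1/2$, the map $\theta\mapsto\theta-ag(\theta)$ fixes $\theta^*$ and has Lipschitz constant at most $1-a$. Hence $(n+1)^2e_n\le n^2e_{n-1}+p$. Since $e_0=p$, we obtain $e_n\le p/(n+1)$, which gives the first bound.

Suppose the cyclic algorithm makes $N$ updates. Conditioning on the noise and applying Theorem 1 gives $Np\le B$. The remainder is the van Trees argument (see Gill and Levit 1995).

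Put $\xi=\theta_0-\theta^*$ and $Y_n=P_n[g(\theta_{n-1})+V_n]$, so that $\theta_n=\theta^*+\xi-\sum_{\ell\le n}a_\ell Y_\ell$. Regarding $Y_n$ as a vector in $\mathbb R^{S_n}$, the joint density of $(\xi,Y)$ is proportional to

$$\exp\Big(-\tfrac12\|\xi\|^2-\tfrac12\sum_n\|Y_n-P_ng(\theta_{n-1})\|^2\Big).$$

Its logarithmic gradient in $\xi$, with $Y$ fixed, is

$$Z=-\xi+\sum_nH(\theta_{n-1})P_nV_n.$$

The summands are orthogonal martingale differences, and $\|H\|\le2$. Therefore $\mathbb E\|Z\|^2\le p+4Np/d$.

For fixed $Y$, the divergence of $\theta_N-\theta^*$ in $\xi$ is $p$. Integration by parts gives $\mathbb E[(\theta_N-\theta^*)^\top Z]=-p$, the boundary terms vanishing because of the Gaussian factor. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\theta_N-\theta^*\|^2\ge\frac{p^2}{p+4Np/d}\ge\frac{dp^2}{dp+4B}\ge\frac{dp^2}{5B}.\qquad∎$$

By conditioning, the theorem also covers random blocks and gains that are independent of the initial point and the noise.

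## 5 Approximate Implementations

The preceding results do not rule out fast approximations, for example by series expansion. We prove no unconditional bound for approximations. The following reduction, in the style of Backurs et al. (2017), gives a conditional bound for a different design matrix.

The *orthogonal vectors* problem asks whether $\alpha_i^\top\beta_j=0$ for some $i,j$, given $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m\in\{0,1\}^k$. It is conjectured that no algorithm solves it in time $m^{2-\delta}\operatorname{poly}(k)$ for any $\delta>0$. The strong exponential time hypothesis implies this conjecture (Williams 2005).

**Proposition 1.** Put $p=2m$, $\Lambda=\lceil\log m\rceil+3$, and $\mu=2(m\Lambda k)^2$. From an orthogonal vectors instance one can construct, in time nearly linear in $mk$, a logistic loss (2) with integer data and an initial point with the following properties:

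(a) The gradient takes $O(pk)$ elementary operations, and $\mu I\preceq H\preceq\frac54\mu I$.

(b) The result of one noise-free cycle of single-coordinate updates with gain $1/(2\mu)$, known to within $1/(20\mu)$ in each entry, decides the instance.

Under the conjecture, no algorithm attains this accuracy on all such losses in time $p^{2-\delta}\operatorname{poly}(k)$.

*Proof.* Order the coordinates as $y_1,z_1,\dots,y_m,z_m$, and start from $y_j=2$, $z_j=0$. With $\beta_0=0$, define

$$x_i(\theta)=-\Lambda\,\alpha_i^\top\sum_{j=1}^m(2-y_j)(\beta_j-\beta_{j-1})+\sum_{j=1}^mz_j.$$

This presents $W$ as a product with inner dimension $k+1$. Its entries have magnitude at most $\Lambda k$, so $\|W\|^2\le\mu$. Part (a) follows.

An update halves its coordinate and adds a term of magnitude at most $m\Lambda k/(2\mu)$. Without these terms, the first sum would telescope to $\beta_j$ just before $z_j$ is updated. With them,

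$$|x_i+\Lambda\alpha_i^\top\beta_j|\le 2m\cdot\Lambda k\cdot\frac{m\Lambda k}{2\mu}=\frac12$$

at that moment. The new value of $z_j$ satisfies $-2\mu z_j=\sum_i\rho'(x_i)$. If some $\alpha_i$ is orthogonal to $\beta_j$, this sum is at least $\rho'(-1/2)>1/3$. Otherwise it is at most $me^{1/2-\Lambda}<1/10$. The stated accuracy determines the sum to within $1/10$, which distinguishes the two cases. ∎

## 6 Concluding Remarks

For the losses treated here, no change of computational graph makes an exact cyclic implementation use fewer transcendental operations than the direct one. On the well-conditioned problem (9), every block update costs a constant fraction of a full update. The trivial bound of order $d$ on the cost ratio in the efficiency formula of Hernández (2017) therefore cannot be improved in general.

Our argument does not cover quadratic losses, whose Hessians do not change along the trajectory. For those, it would be interesting to know whether a fast matrix–vector product always yields a fast cycle. Other directions include simultaneous perturbation updates and the total cost of logistic regression with integer data.
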